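\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\PO}{P_\Omega}
\newcommand{\PP}{P_\Omega^\perp}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\up}{up}

\title{Nuclear-norm Regularized Matrix Completion Converges Linearly\\
for All Data Exactly on Monotone Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
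\maketitle

\begin{abstract}
We determine the observation patterns on which nuclear-norm-regularized
matrix completion has quadratic growth for all data. They are exactly the
monotone, or staircase, patterns. On them we prove a global error bound that
needs no incoherence, randomness, or strict complementarity. Its only
condition number is $\kappa=1+\norm{X^*}_2/\lambda$, where $X^*$ is the
solution and $\lambda$ is the regularization weight. Soft-Impute then converges
linearly with asymptotic factor at most $1-1/(2\kappa)$, and this factor is
attained. On every other pattern, some data and starting point slow it down to
$t^{-1/2}$. On monotone patterns we also show that the Burer-Monteiro
factorization has no spurious second-order stationary points at width
$500\kappa\rank(X^*)$ or more, whatever the matrix size. No bound in terms of
$\kappa$ and the rank holds for general patterns. Consequently, on monotone
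patterns the BM-Global method of Lee, Liang, Tang, and Toh converges at a
dimension-free linear rate. It terminates after $O(\kappa\rank(X^*))$ exact
lifting steps when its factorized phase is solved to second order.
\end{abstract}

\noindent\textbf{Keywords:} matrix completion, error bounds, monotone missing
data, Burer-Monteiro decomposition, spurious local minima

\section{Introduction}

Consider completing a matrix $A\in\R^{m\times n}$ from its entries in an index
set $\Omega$ by solving
\begin{equation}
\min_{X\in\R^{m\times n}}\quad
F(X):=\tfrac12\norm{\PO(X-A)}_F^2+\lambda\norm{X}_*,
\tag{MC}\label{eq:mc}
\end{equation}
where $\lambda>0$ and $\PO$ sets the entries outside $\Omega$ to zero. Large
instances are usually handled through the Burer-Monteiro (BM) form of width $k$,
\begin{equation}
\min_{W\in\R^{m\times k},\,H\in\R^{n\times k}}\quad
\tilde F(W,H):=\tfrac12\norm{\PO(WH^\top-A)}_F^2
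+\tfrac\lambda2\big(\norm{W}_F^2+\norm{H}_F^2\big).
\tag{MF}\label{eq:mf}
\end{equation}
The method BM-Global of Lee, Liang, Tang, and Toh \cite{LLTT} alternates
descent on \eqref{eq:mf} with convex lifting steps, which are inexact proximal
gradient (PG) steps on \eqref{eq:mc}. Their convergence rates are governed by
the exponent $\theta$ in the error bound
\begin{equation}
\zeta\dist(X,\arg\min F)\le (F(X)-F^*)^\theta,\qquad\zeta>0,
\label{eq:eb}
\end{equation}
where $F^*$ is the optimal value. We read \eqref{eq:eb} on level sets, because
$F$ grows only linearly along an unobserved entry.

In \cite[Section~5.1]{LLTT}, problem \eqref{eq:mc} is said to satisfy
\eqref{eq:eb} with $\theta=1/2$, on the basis of \cite{HZSL}. However, Zhou and
So \cite{ZS} pointed out a flaw in the proof in \cite{HZSL}. They restored the
bound under strict complementarity and showed that it can fail otherwise.
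Strict complementarity is a property of the unknown solution, whereas $\Omega$
is known before any computation starts. We therefore ask:
\emph{for which patterns $\Omega$ is the assertion in \cite{LLTT} true for all
data, and how much convex lifting is needed on those patterns?}

In this work, we show that these patterns are the \emph{monotone} ones, which
become a staircase after rows and columns are reordered. They describe dropout
in longitudinal studies and staggered adoption in causal panel data. On such a
pattern the solution $X^*$ is unique, and our bounds are expressed through
\begin{equation}
\kappa:=1+\norm{X^*}_2/\lambda,\qquad r:=\rank(X^*),\qquad g(X):=F(X)-F^*.
\label{eq:kappa}
\end{equation}
Our basic estimate (Theorem~\ref{thm:eb}) is
\[
\norm{X-X^*}_F^2\le 7\big(\kappa+g(X)/\lambda^2\big)\,g(X)
\qquad\text{for all }X.
\]
It does not involve the matrix size, the fraction of observed entries, or any
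spectral gap. It gives a linear rate for BM-Global with any fixed step size in
$(0,2)$ (Theorem~\ref{thm:rate}). The same technique gives the exact worst-case
asymptotic factor $1-1/(2\kappa)$ of Soft-Impute (Theorem~\ref{thm:si}). On
every other pattern, uniqueness, quadratic growth, and linear convergence each
fail for some data (Theorem~\ref{thm:iff}).

A refinement of the error bound in Ky Fan norms controls the landscape of
\eqref{eq:mf}. On a monotone pattern, every second-order stationary point of
width $k\ge500\kappa r$ is globally optimal (Theorem~\ref{thm:width}). This
bounds the number of lifting steps independently of the dimensions and of the
target accuracy. We show that neither the restriction on the pattern nor the
dependence on $\kappa$ can be dropped (Proposition~\ref{prop:limits}). We do not
claim that the linear dependence on $\kappa$ is optimal.

\subsection{Related Works}

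\noindent\textbf{Error bounds and linear convergence.}
The closest result is that of Zhou and So \cite{ZS}. Quadratic growth under
strict complementarity is also derived in \cite{CDZ,DL}, and strong minimizers
are characterized by geometric conditions at the solution in \cite{FNP}. These
works allow general linear measurements, but their hypotheses concern the
solution and their constants are not uniform over the data. Soft-Impute is
known to converge at a sublinear rate in general \cite{MHT}. For a constrained
variant of \eqref{eq:mc} under random sampling, gradient methods converge
linearly down to the statistical precision \cite{ANW}. To our knowledge, the
patterns that guarantee linear convergence to the optimum for all data have not
been determined before.

\medskip\noindent\textbf{Absence of spurious stationary points.}
Landscape results for matrix completion, such as \cite{GLM}, assume random
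sampling and incoherence. For a loss with restricted condition number $c$, the
sharp width threshold is of order $c^2r$; see Zhang \cite{Zhang} for the
semidefinite case, and Ouyang, Pong, and Yue \cite{OPY} and McRae and Zhang
\cite{MZ} for the nuclear norm. These theorems do not apply to \eqref{eq:mc},
whose loss has $c=\infty$ as soon as one entry is missing. We use the same
second-order inequality as \cite{OPY} and replace restricted strong convexity
with our Ky Fan bound.

\medskip\noindent\textbf{Structured patterns and triangular matrices.}
Monotone patterns are classical in statistics \cite{And}, and \cite{ABDIK}
applies \eqref{eq:mc} to them. Our classification is similar in spirit to the
theorem that positive semidefinite completion has singularity degree at most
one for all data exactly on chordal graphs \cite{DPW,Tan}. The factorization
step in Lemma~\ref{lem:key} adapts the Riesz factorization argument that
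Haagerup and Pisier \cite{HP} used for analytic functions with values in the
trace class; see also \cite{Pis}. Uniqueness by itself is a matrix analogue of
the classical uniqueness of best $L^1$ approximation by $H^1$ functions. Our
contribution is the classification and the quantitative theory built on this
factorization.

\subsection{Organization}
Section~\ref{sec:prelim} collects notation and basic facts, and
Section~\ref{sec:alg} recalls the algorithms. All main results are proved in
Section~\ref{sec:analysis}. Section~\ref{sec:app} extends them to models with
fixed effects, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\PP=I-\PO$, $|X|=(X^\top X)^{1/2}$, and $e$ for a vector of ones.
Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros, and
$\norm{X}_{(j)}=\sum_{i\le j}\sigma_i(X)$ is the Ky Fan norm. It satisfies
$\norm{X}_{(j)}\le\min\{\sqrt j\norm{X}_F,\norm{X}_*\}$. The proximal map of
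$\beta\norm{\cdot}_*$ is denoted by $\prox_\beta$. It replaces each singular
value $\sigma$ by $\max\{\sigma-\beta,0\}$.

A \emph{contraction} is a matrix $Y$ with $\norm{Y}_2\le1$. For such $Y$, define
\[
B_Y(X):=\norm{X}_*-\ip{Y}{X}.
\]
This function is convex and subadditive, and $0\le B_Y(X)\le2\norm{X}_*$. If
$X=U\Sigma V^\top$ is a compact singular value decomposition (SVD), then
$B_Y(X)=\sum_i\sigma_i(1-u_i^\top Yv_i)$. Hence
\begin{equation}
B_Y(X)=0\quad\Longleftrightarrow\quad YV=U,\ Y^\top U=V
\quad\Longrightarrow\quad X=Y|X|.
\label{eq:zero}
\end{equation}
Solutions of \eqref{eq:mc} exist by coercivity. A matrix $X^*$ is a solution if
and only if
\[
Y^*:=\PO(A-X^*)/\lambda
\]
is a contraction with $B_{Y^*}(X^*)=0$. In that case, expanding the square gives
\begin{equation}
g(X)=\tfrac12\norm{\PO(X-X^*)}_F^2+\lambda B_{Y^*}(X).
\label{eq:gap}
\end{equation}
We also use the standard inequality $\tilde F(W,H)\ge F(WH^\top)$. Equality
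holds when the factors are \emph{balanced}, meaning $W^\top W=H^\top H$.

\begin{definition}
The pattern $\Omega$ is \emph{monotone} if the sets
$\Omega_j=\{i:(i,j)\in\Omega\}$, $j=1,\dots,n$, are totally ordered by inclusion.
\end{definition}

Thus $\Omega$ fails to be monotone exactly when, after reordering, it meets some
$2\times2$ submatrix in precisely its diagonal. Monotonicity enters our positive
results only through the next observation.

\begin{lemma}\label{lem:nil}
If $\Omega$ is monotone, $Y=\PO Y$, and $N=\PP N$, then $Y^\top N$ is nilpotent.
\end{lemma}
\begin{proof}
Order the columns so that $\Omega_1\supseteq\cdots\supseteq\Omega_n$. The entry
$(Y^\top N)_{ij}$ is a sum over $\Omega_i\setminus\Omega_j$, which is empty for
$i\ge j$.
\end{proof}

\section{Algorithmic framework}\label{sec:alg}

For \eqref{eq:mc}, an iteration of BM-Global \cite{LLTT} has two phases.

\medskip\noindent\textbf{BM phase.} Starting from a balanced factorization of
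$X_t$ of width $k_t$, run any descent method on \eqref{eq:mf}. The product
$\tilde X_t$ of the resulting factors satisfies $F(\tilde X_t)\le F(X_t)$.

\medskip\noindent\textbf{Convex lifting phase.} Given a step size $\alpha_t>0$
and a tolerance $\epsilon_t\ge0$, find $X_{t+1}$ such that
\begin{equation}
G_t\in\PO(\tilde X_t-A)+\alpha_t^{-1}(X_{t+1}-\tilde X_t)
+\lambda\,\partial\norm{X_{t+1}}_*
\quad\text{for some }\norm{G_t}_F\le\epsilon_t.
\label{eq:pg}
\end{equation}
Then set $k_{t+1}=\rank(X_{t+1})$.

\medskip
The special case $\tilde X_t=X_t$, $\alpha_t=1$, $\epsilon_t=0$ is Soft-Impute
\cite{MHT}:
\begin{equation}
X_{t+1}=\prox_\lambda(\PO A+\PP X_t).
\label{eq:si}
\end{equation}

\section{Analysis}\label{sec:analysis}

We first prove the error bound, and then derive convergence rates, the
classification of patterns, and rank identification. The last two subsections
treat the landscape of \eqref{eq:mf}.

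\subsection{A Global Error Bound}

The following lemma is the source of all our positive results.

\begin{lemma}\label{lem:key}
Let $Y$ be a contraction, and let $X=\bar X+N+E$, where $B_Y(\bar X)=0$,
$Y^\top N$ is nilpotent, and $E$ is arbitrary. For $\eta>0$, put
\[
\tau=\norm{\bar X}_2+\eta,\qquad \beta=B_Y(X)+\frac{\norm{E}_F^2}{2\eta}.
\]
Then $N=N_1+N_2$ with $\norm{N_1}_F\le2\sqrt{\tau\beta}$ and
$\norm{N_2}_*\le\beta$.
\end{lemma}
\begin{proof}
We make two normalizations. By the real Schur decomposition, multiplying all
matrices on the right by one orthogonal matrix makes $Y^\top N$ strictly upper
triangular. Next, append the rows of $(I-Y^\top Y)^{1/2}$ to $Y$, and append $n$
zero rows to the other matrices. This preserves the hypotheses, $\tau$, and
$\beta$, and deleting the new rows at the end cannot increase any norm. We may
therefore assume $Y^\top Y=I_n$.

Let $T=\tau Y+N$. By \eqref{eq:zero},
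\[
T=X+Y\big(\norm{\bar X}_2I-|\bar X|\big)+(\eta Y-E).
\]
The function $B_Y$ vanishes on the middle term, which is $Y$ times a positive
semidefinite matrix. Every matrix $M$ with $n$ columns satisfies
$\norm{M}_*\le\norm{M}_F^2/(2\eta)+\eta n/2$, so
\[
B_Y(\eta Y-E)\le\frac{\norm{\eta Y-E}_F^2}{2\eta}+\frac{\eta n}{2}
-\eta n+\ip{Y}{E}=\frac{\norm{E}_F^2}{2\eta}.
\]
Subadditivity and $\tr(Y^\top N)=0$ now give
\begin{equation}
\norm{T}_*-\tau n=B_Y(T)\le\beta.
\label{eq:flat}
\end{equation}

The matrix $Y^\top T=\tau I+Y^\top N$ is invertible, so $|T|$ is positive
definite. Take its Cholesky factorization $|T|=R^\top R$, with $R$ upper
triangular and $R_{ii}>0$, and let $L=TR^{-1}$. Then $L^\top L=RR^\top$, whence
$\norm{L}_F^2=\norm{R}_F^2=\norm{T}_*$. Moreover,
$Y^\top L=(\tau I+Y^\top N)R^{-1}$ is upper triangular with diagonal entries
$\tau/R_{ii}$. For $L_0=L-\sqrt\tau\,Y$ and $R_0=R-\sqrt\tau\,I$, the
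arithmetic-geometric mean inequality and \eqref{eq:flat} yield
\[
\norm{L_0}_F^2+\norm{R_0}_F^2
=2\norm{T}_*+2\tau n-2\sqrt\tau\sum_{i=1}^n\Big(\frac{\tau}{R_{ii}}+R_{ii}\Big)
\le2\big(\norm{T}_*-\tau n\big)\le2\beta.
\]
Finally,
\[
N=LR-\tau Y=\sqrt\tau\,(L_0+YR_0)+L_0R_0.
\]
The first term has Frobenius norm at most $2\sqrt{\tau\beta}$. The second has
nuclear norm at most $\norm{L_0}_F\norm{R_0}_F\le\beta$.
\end{proof}

\begin{theorem}\label{thm:eb}
Let $\Omega$ be monotone. For all $A$ and $\lambda>0$, problem \eqref{eq:mc} has
a unique solution $X^*$. For every $X$, with $g=g(X)$, we can write
\begin{equation}
\PP(X-X^*)=N_1+N_2,\qquad\norm{N_1}_F\le2\sqrt{\kappa g},\qquad
\norm{N_2}_*\le g/\lambda.
\label{eq:split}
\end{equation}
In particular,
\begin{equation}
\norm{X-X^*}_F^2\le7(\kappa+g/\lambda^2)\,g.
\label{eq:qg}
\end{equation}
\end{theorem}
\begin{proof}
Let $X^*$ be any solution. Apply Lemma~\ref{lem:key} with $Y=Y^*$,
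$\bar X=X^*$, $N=\PP(X-X^*)$, $E=\PO(X-X^*)$, and $\eta=\lambda$. Nilpotency
comes from Lemma~\ref{lem:nil}. We have $\tau=\kappa\lambda$, and
$\beta=g/\lambda$ by \eqref{eq:gap}. This proves \eqref{eq:split}. The
Cauchy-Schwarz inequality gives $\norm{N}_F^2\le5(\kappa+g/\lambda^2)g$, and
\eqref{eq:gap} gives $\norm{E}_F^2\le2g$. Adding these bounds proves
\eqref{eq:qg}, which implies uniqueness.
\end{proof}

\begin{remark}
The number $\kappa$ can be bounded before the problem is solved. If $X^*\ne0$,
then
\[
\kappa\le(1+2\lceil\log_2n\rceil)\,\norm{\PO A}_2/\lambda.
\]
Indeed, $(Y^*)^\top(\PO A+\PP X^*)=|X^*|+\lambda(Y^*)^\top Y^*$ is symmetric
with norm $\kappa\lambda$. In the ordering of Lemma~\ref{lem:nil}, its diagonal
and lower triangle agree with those of $(Y^*)^\top\PO A$. Splitting the index
set dyadically shows that taking the strictly lower triangle increases the
spectral norm by a factor of at most $\lceil\log_2n\rceil$.
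\end{remark}

\subsection{Global Convergence and Worst-case Rates}

The next theorem allows an arbitrary BM phase. It covers the long step
$\alpha_t=1.99$ used in the experiments of \cite{LLTT}. We write $g_t=g(X_t)$.

\begin{theorem}\label{thm:rate}
Let $\Omega$ be monotone, and let $\alpha_t(2-\alpha_t)\ge\gamma>0$ for all $t$.
Then BM-Global satisfies
\begin{equation}
\Big(1+\frac{\gamma}{56(\kappa+g_{t+1}/\lambda^2)}\Big)g_{t+1}
\le g_t+\frac{5\epsilon_t^2}{\gamma}.
\label{eq:rec}
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(i)] If $\epsilon_t\to0$, then the whole sequences $X_t$ and $\tilde X_t$
converge to $X^*$.
\item[(ii)] If $\epsilon_t$ decays geometrically, this convergence is linear. If
$\epsilon_t\equiv0$, then $g_t\le\epsilon$ after
$O\big(\gamma^{-1}[\,g_0/\lambda^2+\kappa\log(2+\kappa\lambda^2/\epsilon)\,]\big)$
iterations, with an absolute implied constant.
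\end{enumerate}
\end{theorem}
\begin{proof}
Put $D=X_{t+1}-\tilde X_t$, $\alpha=\alpha_t$, and $b=1/\alpha-1/2>0$. Expanding
the loss and using the subgradient in \eqref{eq:pg}, we get
\[
g_{t+1}\le g_t+\epsilon_t\norm{D}_F-b\norm{D}_F^2
\le g_t-\frac b2\norm{D}_F^2+\frac{\epsilon_t^2}{2b}.
\]
The matrix $\Xi=G_t+\PO D-D/\alpha$ belongs to $\partial F(X_{t+1})$. Since
$0<\alpha<2$, it satisfies
$\norm{\Xi}_F^2\le2\epsilon_t^2+2\norm{D}_F^2/\alpha^2$. Using
$\gamma/2\le b\alpha^2\le1/2$ and $1/(2b)\le4/\gamma$, we obtain
\[
g_{t+1}\le g_t-\frac\gamma8\norm{\Xi}_F^2+\frac{5\epsilon_t^2}{\gamma}.
\]
Convexity gives $g_{t+1}\le\norm{\Xi}_F\norm{X_{t+1}-X^*}_F$. By \eqref{eq:qg},
$\norm{\Xi}_F^2\ge g_{t+1}/(7(\kappa+g_{t+1}/\lambda^2))$, and \eqref{eq:rec}
follows.

\noindent\textbf{Proof of (i).}
The function $h(s)=\gamma s/(56(\kappa+s/\lambda^2))$ is increasing. Fix
$\delta>0$. Once $5\epsilon_t^2/\gamma\le h(\delta)/2$, each iteration has
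$g_{t+1}\le\delta$ or $g_{t+1}\le g_t-h(\delta)/2$. Thus $g_t\le\delta$ for all
large $t$, and \eqref{eq:qg} gives the claim.

\noindent\textbf{Proof of (ii).}
If $g_{t+1}\ge\kappa\lambda^2$, then $h(g_{t+1})\ge\gamma\lambda^2/112$.
Otherwise, the factor on the left of \eqref{eq:rec} is at least
$1+\gamma/(112\kappa)$. Both assertions follow from these two cases, (i), and
\eqref{eq:qg}.
\end{proof}

For Soft-Impute, we can identify the worst-case asymptotic factor exactly. The
state of \eqref{eq:si} is the error $N_t=\PP(X_t-X^*)$ in the imputed entries.
Since $\prox_\lambda$ is nonexpansive, $\norm{X_{t+1}-X^*}_F\le\norm{N_t}_F$.

\begin{theorem}\label{thm:si}
Let $\Omega$ be monotone. For all $A$, $\lambda$, and $X_0$, Soft-Impute
satisfies
\[
\norm{N_{t+1}}_F\le\Big(1-\frac1{2\kappa}+o(1)\Big)\norm{N_t}_F
\qquad\text{as }t\to\infty.
\]
For every $\kappa>1$, there is an instance on which
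$\norm{N_{t+1}}_F/\norm{N_t}_F\to1-1/(2\kappa)$.
\end{theorem}
\begin{proof}
Put $q=1-1/(2\kappa)$. On the range of $\PP$, define
\begin{align*}
\mathcal T(N)&=\PP\big(\prox_\lambda(X^*+\lambda Y^*+N)-X^*\big),\\
\Phi(N)&=\min_X\ \lambda B_{Y^*}(X)+\tfrac12\norm{X-X^*-N}_F^2.
\end{align*}
Then $N_{t+1}=\mathcal T(N_t)$ and $\mathcal T(0)=0$. The function $\Phi$ is a
Moreau envelope, with minimum attained at $\prox_\lambda(X^*+\lambda Y^*+N)$, so
$\nabla\Phi(N)=N-\mathcal T(N)$. Hence $\Theta(N)=\frac12\norm{N}_F^2-\Phi(N)$
has gradient $\mathcal T$ and $\Theta(0)=0$. It is convex because $\mathcal T$
is a monotone operator.

Apply Lemma~\ref{lem:key} to the minimizing $X$, with $E=X-X^*-N$ and
$\eta=\lambda$. This gives
$\norm{N}_F\le2\sqrt{\kappa\Phi(N)}+\Phi(N)/\lambda$. Since
$\Phi(N)\le\frac12\norm{N}_F^2$, we conclude that
\begin{equation}
\Theta(N)\le\tfrac12(q+o(1))\norm{N}_F^2\qquad\text{as }N\to0.
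\label{eq:theta}
\end{equation}

The map $\mathcal T$ is $1$-Lipschitz and semialgebraic. A bounded semialgebraic
curve has one-sided limits, so
$\mathcal T_0(N)=\lim_{s\downarrow0}\mathcal T(sN)/s$ exists. The limit is
positively homogeneous. It is uniform on the unit sphere because the maps
$\mathcal T(s\,\cdot)/s$ are all $1$-Lipschitz. Integrating along rays gives
\[
\Theta(sN)/s^2\to\Theta_0(N):=\tfrac12\ip{\mathcal T_0(N)}{N},
\]
and $\Theta_0(N)\le\frac q2\norm{N}_F^2$ by \eqref{eq:theta}. In the limit, the
gradient inequality for $\Theta$ becomes
$\Theta_0(M)\ge\Theta_0(N)+\ip{\mathcal T_0(N)}{M-N}$. Therefore
\[
\ip{\mathcal T_0(N)}{M}\le\Theta_0(M)+\Theta_0(N)
\le\tfrac q2\big(\norm{M}_F^2+\norm{N}_F^2\big).
\]
Taking $M=\mathcal T_0(N)/q$ yields $\norm{\mathcal T_0(N)}_F\le q\norm{N}_F$.
Since $N_t\to0$ by Theorem~\ref{thm:rate}, the upper bound follows.

For sharpness, observe the lower triangle of $A=\tau I_2$, where
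$\tau=\kappa\lambda>\lambda$. Then $X^*=(\tau-\lambda)I_2$. If the imputed entry
$x_t\ne0$ is small, both singular values of
$\left(\begin{smallmatrix}\tau&x_t\\0&\tau\end{smallmatrix}\right)$ exceed
$\lambda$. The proximal map then subtracts $\lambda$ times the polar factor
$(4\tau^2+x_t^2)^{-1/2}
\left(\begin{smallmatrix}2\tau&x_t\\-x_t&2\tau\end{smallmatrix}\right)$. Thus
$x_{t+1}=\big(1-\lambda/\sqrt{4\tau^2+x_t^2}\big)x_t$, and the ratio tends to $q$.
\end{proof}

We now show that no other pattern has these properties. The example below is an
unweighted variant of the $2\times2$ example of \cite{ZS}.

\begin{theorem}\label{thm:iff}
Fix $\Omega$ and $\lambda>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Omega$ is monotone.
\item[(ii)] For every $A$, the solution of \eqref{eq:mc} is unique.
\item[(iii)] For every $A$, all solutions have the same rank.
\item[(iv)] For every $A$, \eqref{eq:eb} holds with $\theta=1/2$ on each level set.
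\item[(v)] For every $A$ and $X_0$, the Soft-Impute iterates converge linearly.
\end{enumerate}
If $\Omega$ is not monotone, there are $A$ and $X_0$ for which the solution
$X^*$ is unique, \eqref{eq:eb} fails near $X^*$ for every $\theta>1/4$, and
Soft-Impute has $\norm{X_t-X^*}_F\sim\lambda t^{-1/2}$.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:eb} and~\ref{thm:si} show that (i) implies the other
statements. Suppose that $\Omega$ is not monotone, and scale to $\lambda=1$.
Choose a $2\times2$ submatrix in which exactly the diagonal is observed. All
matrices below are zero outside it, and \eqref{eq:si} preserves this property.

For $A=\diag(2,2)$, each
$\left(\begin{smallmatrix}1&x\\x&1\end{smallmatrix}\right)$ with $|x|\le1$ is a
solution, with $Y^*=\diag(1,1)$. So (ii) and (iii) fail.

For $A=\diag(2,1)$, the matrix $X^*=\diag(1,0)$ is a solution with the same
$Y^*$. By \eqref{eq:zero} and \eqref{eq:gap}, any solution is supported on the
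submatrix, is positive semidefinite there, and has diagonal $(1,0)$. So $X^*$ is
unique. The matrix
$X(x)=\left(\begin{smallmatrix}1&x\\x&x^2\end{smallmatrix}\right)$ has
$g(X(x))=x^4/2$, which excludes every $\theta>1/4$.

Start Soft-Impute at $X(1)$. If both off-diagonal entries of $X_t$ equal
$x_t\in(0,1]$, the next step thresholds
$\left(\begin{smallmatrix}2&x_t\\x_t&1\end{smallmatrix}\right)$. Its eigenvalues
are $\frac32\pm w$ with $w=\sqrt{1/4+x_t^2}$, and the smaller one lies in
$(0,1)$. The projection onto the top eigenvector has off-diagonal entry
$x_t/(2w)$. Therefore
\[
x_{t+1}=\frac{x_t}{2}\Big(1+\frac1{\sqrt{1+4x_t^2}}\Big)=x_t-x_t^3+O(x_t^5).
\]
Hence $x_t\downarrow0$ and $x_{t+1}^{-2}-x_t^{-2}\to2$, so $x_t\sim(2t)^{-1/2}$.
The bounds $\sqrt2\,x_{t+1}\le\norm{X_{t+1}-X^*}_F\le\sqrt2\,x_t$ finish the proof.
\end{proof}

\subsection{Rank identification}

Since \eqref{eq:qg} has no hidden constants, it gives a computable stopping
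certificate. It also makes the subsequential rank identification of \cite{LLTT}
quantitative. For \eqref{eq:mc}, their nondegeneracy condition reads
$\sigma_{r+1}(Y^*)<1$.

\begin{corollary}\label{cor:id}
Let $\Omega$ be monotone.
\begin{enumerate}
\item[(i)] If $\Xi\in\partial F(X)$ and $\norm{\Xi}_F\le\lambda/16$, then
$\norm{X-X^*}_F\le14(1+\norm{X}_2/\lambda)\norm{\Xi}_F$.
\item[(ii)] If $0<\alpha_t<2$, then $\rank(X_{t+1})=r$ whenever
\[
\sqrt{7(\kappa+g_t/\lambda^2)g_t}+\alpha_t\epsilon_t
<\min\big\{\sigma_r(X^*),\ \alpha_t\lambda(1-\sigma_{r+1}(Y^*))\big\},
\]
where $\sigma_0:=\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
\textbf{Proof of (i).}
Let $d=\norm{X-X^*}_F$ and $\nu=\norm{\Xi}_F$. Insert $g\le\nu d$ and
$\kappa\le1+(\norm{X}_2+d)/\lambda$ into \eqref{eq:qg} to get
\[
d\le7\nu(1+\norm{X}_2/\lambda)+7(\nu/\lambda+\nu^2/\lambda^2)\,d.
\]
The last term is at most $d/2$.

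\noindent\textbf{Proof of (ii).}
By \eqref{eq:pg}, $X_{t+1}=\prox_{\alpha_t\lambda}(Z)$ with
$Z=\tilde X_t-\alpha_t\PO(\tilde X_t-A)+\alpha_tG_t$. The matrix
$Z^*=X^*+\alpha_t\lambda Y^*$ satisfies
$\norm{Z-Z^*}_F\le\norm{\tilde X_t-X^*}_F+\alpha_t\epsilon_t$. Its $r$th and
$(r+1)$st singular values are $\sigma_r(X^*)+\alpha_t\lambda$ and
$\alpha_t\lambda\sigma_{r+1}(Y^*)$. By \eqref{eq:qg} and Weyl's inequality,
exactly $r$ singular values of $Z$ exceed $\alpha_t\lambda$.
\end{proof}

With exact lifting steps, Theorem~\ref{thm:rate} thus bounds the identification
time by a quantity that depends only logarithmically on the margin in (ii).

\subsection{Absence of Spurious Stationary Points}

To control the landscape, we need to bound the trailing singular values of
$X-X^*$. Applying Lemma~\ref{lem:key} a second time, now at the origin, shows
that $\kappa$ no longer affects the Ky Fan norms of index $j\ge\kappa r$.

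\begin{lemma}\label{lem:kyfan}
Let $\Omega$ be monotone. For every $X$ and $j\ge1$, with $g=g(X)$,
\[
\norm{X-X^*}_{(j)}\le20\sqrt{\kappa rg}+3\sqrt{2jg}+10g/\lambda.
\]
\end{lemma}
\begin{proof}
Write $\Delta=X-X^*$, $E=\PO\Delta$, and $B=B_{Y^*}$. Apply Lemma~\ref{lem:key}
to $\Delta=0+\PP\Delta+E$, so that $\tau=\eta$ and
$\beta=B(\Delta)+\norm{E}_F^2/(2\eta)$. We get
\[
\norm{\Delta}_{(j)}\le\sqrt j\norm{E}_F+2\sqrt{j\eta\beta}+\beta
\le\sqrt j\norm{E}_F+j\eta+2\beta.
\]
Taking the infimum over $\eta>0$ gives
\begin{equation}
\norm{\Delta}_{(j)}\le2B(\Delta)+3\sqrt j\norm{E}_F\le2B(\Delta)+3\sqrt{2jg}.
\label{eq:ky}
\end{equation}

It remains to bound $B(\Delta)$. Let $X^*=U\Sigma V^\top$ be a compact SVD, and
define $\Pi M=(I-UU^\top)M(I-VV^\top)$. By \eqref{eq:zero},
$Y^*=UV^\top+\Pi Y^*$. Adding the polar factor of $\Pi X$ to $UV^\top$ gives a
contraction, so $\norm{X}_*\ge\ip{UV^\top}{X}+\norm{\Pi X}_*$. It follows that
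\[
B(\Pi\Delta)=B(\Pi X)\le B(X)\le g/\lambda.
\]
By \eqref{eq:split} and $\norm{E}_F\le\sqrt{2g}$, we can write
\begin{equation}
\Delta=\Delta_1+\Delta_2,\qquad\norm{\Delta_1}_F\le(2+\sqrt2)\sqrt{\kappa g},
\qquad\norm{\Delta_2}_*\le g/\lambda.
\label{eq:split2}
\end{equation}
The orthogonal projection $I-\Pi$ returns matrices of rank at most $2r$, and it
at most doubles the nuclear norm. Hence
$\norm{\Delta-\Pi\Delta}_*\le5\sqrt{\kappa rg}+2g/\lambda$, and
\[
B(\Delta)\le B(\Pi\Delta)+2\norm{\Delta-\Pi\Delta}_*
\le10\sqrt{\kappa rg}+5g/\lambda.
\]
Substituting this into \eqref{eq:ky} completes the proof.
\end{proof}

A point is \emph{second-order stationary} for \eqref{eq:mf} if the gradient of
$\tilde F$ vanishes there and its Hessian is positive semidefinite.

\begin{theorem}\label{thm:width}
Let $\Omega$ be monotone and let $k\ge\max\{1,500\kappa r\}$. Then every
second-order stationary point $(W,H)$ of \eqref{eq:mf} satisfies $WH^\top=X^*$.
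\end{theorem}
\begin{proof}
Scale to $\lambda=1$. Put $X=WH^\top$, $Y=\PO(A-X)$, $g=g(X)$, $\Delta=X-X^*$,
and $\sigma=\sigma_k(X)$.

We first recall the standard consequences of stationarity; compare
\cite[Section~3]{OPY}. The gradient vanishes when $YH=W$ and $Y^\top W=H$. Then
$W^\top W=H^\top H$, and the eigenvalues of this matrix are
$\sigma_1(X),\dots,\sigma_k(X)$. For a compact SVD
$X=\hat U\hat\Sigma\hat V^\top$, we also get $Y\hat V=\hat U$ and
$Y^\top\hat U=\hat V$. Thus
\[
Y=\hat U\hat V^\top+\hat\Pi Y,\qquad
\hat\Pi M:=(I-\hat U\hat U^\top)M(I-\hat V\hat V^\top).
\]
If $\hat\Pi Y\ne0$, let $(a,b)$ be its leading pair of unit singular vectors.
Choose a unit vector $c$ with $\norm{Wc}^2=\norm{Hc}^2=\sigma$. Since
$a\perp Wc$, the second derivative of $\tilde F$ along $(ac^\top,bc^\top)$
satisfies
\[
0\le\norm{\PO(Wcb^\top+ac^\top H^\top)}_F^2+2-2a^\top Yb
\le2\sigma+2-2\norm{\hat\Pi Y}_2.
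\]
So the matrix $K=\prox_1(\hat\Pi Y)$ has $\norm{K}_2\le\sigma$. Moreover,
$K=\hat\Pi K$ and $Y-K\in\partial\norm{X}_*$, which gives $-K\in\partial F(X)$.
By convexity,
\begin{equation}
g\le\ip{K}{X^*-X}=\ip{K}{\hat\Pi X^*}\le\sigma d,\qquad
d:=\norm{\hat\Pi X^*}_*.
\label{eq:sosp}
\end{equation}

Suppose that $g>0$, so that $r\ge1$. Let $\omega=\kappa r$ and
$s=\sqrt{\omega g}$. Clearly $d\le\norm{X^*}_*\le\omega$. Also,
$\hat\Pi X^*=-\hat\Pi\Delta$ has rank at most $r$, so \eqref{eq:split2} gives
$d\le\norm{\Delta}_{(r)}\le(2+\sqrt2)s+g$. If $g\le\omega/16$, then $g\le s/4$,
and otherwise $\omega\le4s$. In both cases,
\[
d\le\min\{\omega,4s\}.
\]
Let $j=k-r$. Weyl's inequality gives $\sigma_{i+r}(X)\le\sigma_i(\Delta)$, so
$j\sigma\le\norm{\Delta}_{(j)}$. By \eqref{eq:sosp} and Lemma~\ref{lem:kyfan},
\[
jg\le d\,\norm{\Delta}_{(j)}\le4s\big(20s+3\sqrt{2jg}\big)+10\omega g
\le\big(90\omega+17\sqrt{j\omega}\big)g.
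\]
This forces $\sqrt{j/\omega}<22$. Hence $k<484\omega+r<500\kappa r$, a
contradiction.
\end{proof}

\begin{corollary}\label{cor:finite}
Let $\Omega$ be monotone and $k_0\ge1$. Suppose that $\epsilon_t\equiv0$ and that
each BM phase returns a second-order stationary point. Then BM-Global reaches
$X^*$ after at most $500\kappa r$ lifting steps.
\end{corollary}
\begin{proof}
Use the notation of the previous proof with $X=\tilde X_t$. If $X\ne X^*$, then
$K\ne0$. Hence $\sigma>0$ and $\rank(X)=k_t$. The lifting step returns
$\prox_{\alpha_t}(X+\alpha_tY)=X+\alpha_tK$, which has rank at least $k_t+1$. So
the width grows at every step until $X^*$ is found, and Theorem~\ref{thm:width}
applies.
\end{proof}

\subsection{Necessity of the Assumptions}

A width bound on monotone patterns cannot depend on $r$ alone. On general
patterns, it cannot depend on $r$ and $\kappa$ alone. The second construction
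below embeds into \eqref{eq:mf} a spurious minimizer of a factorized Max-Cut
relaxation, of the kind studied by Waldspurger and Waters \cite{WW}.

\begin{proposition}\label{prop:limits}
For every $k\ge1$, there are instances of each of the following two kinds in
which \eqref{eq:mc} has a rank-one solution and \eqref{eq:mf} has a non-global
local minimizer at width $k$.
\begin{enumerate}
\item[(i)] $\Omega$ is monotone and $m=n=k+1$.
\item[(ii)] $\Omega$ is not monotone and the rank-one solution has $\kappa\le2$.
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{Proof of (i).}
For lower triangular $C\in\R^{k\times k}$ with $\norm{C-I}_F\le1/2$, let
\[
\psi_\delta(C)=\sum_{i\ge j}\delta^{i-j}(C^{-1})_{ij}+\norm{C}_*.
\]
We have $\psi_0(C)\ge\sum_i(C_{ii}^{-1}+C_{ii})\ge2k$. Equality requires $C$ to
be symmetric with unit diagonal, so it holds only at $C=I$. We can thus fix
$\delta>0$ such that $\psi_\delta(C)>\psi_\delta(I)$ whenever
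$\norm{C-I}_F=1/2$.

Choose $a,b\in\R^k$ with $a_ib_j=-\delta^{i-j}$, scaled so that
$\norm{a}=\norm{b}=:c$. Index rows and columns by $0,\dots,k$. Observe $(i,j)$
when $j=0$ or $i<j$; this pattern is monotone. Set
\[
X^*=\begin{pmatrix}c&a^\top\\b&ba^\top/c\end{pmatrix},\qquad
Y^*=\frac1c\begin{pmatrix}0&a^\top\\b&0\end{pmatrix},\qquad
\lambda=c\varepsilon^2,\qquad A=X^*+\lambda Y^*.
\]
The matrix $X^*$ has rank one, $Y^*$ is a contraction supported on $\Omega$, and
$\ip{Y^*}{X^*}=2c=\norm{X^*}_*$. So $X^*$ is the unique solution.

The matrices of rank at most $k$ with an invertible lower right block are
parametrized by
\[
X=\begin{pmatrix}\varepsilon\,p^\top C^{-1}q&p^\top\\q&C/\varepsilon\end{pmatrix}.
\]
Let $\mathcal K$ be the compact set where $\norm{p-a}\le1$, $\norm{q-b}\le1$,
and $\norm{C-I}_F\le1/2$, with $C$ now an arbitrary square matrix. Write $\up$
for the strictly upper triangle. Uniformly on $\mathcal K$,
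\begin{align*}
\frac{F(X)-c^2/2}{c\varepsilon}
={}&-p^\top C^{-1}q+\norm{C}_*+O(\varepsilon)\\
&+\frac{\norm{p-(1+\varepsilon^2)a}^2+\norm{q-(1+\varepsilon^2)b}^2}{2c\varepsilon}
+\frac{\norm{\up(C-\varepsilon ba^\top/c)}_F^2}{2c\varepsilon^3}.
\end{align*}
The last two terms vanish at a point tending to $(a,b,I)$, so the minimum over
$\mathcal K$ is at most $\psi_\delta(I)+o(1)$. As $\varepsilon\downarrow0$, every
limit point of minimizers therefore has $p=a$, $q=b$, $C$ lower triangular, and
$\psi_\delta(C)\le\psi_\delta(I)$. Such a point is interior to $\mathcal K$.

For small $\varepsilon$, the minimizer is thus a local minimizer of $F$ among
matrices of rank at most $k$. Its balanced factors form a local minimizer of
\eqref{eq:mf}. It differs from $X^*$ because its norm tends to infinity.

\medskip\noindent\textbf{Proof of (ii).}
Let $u_1,\dots,u_k$ be the standard basis of $\R^k$. Let $V$ have the
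$m=k(k+1)$ rows $\pm u_i$ and $\pm(u_i+u_j)/\sqrt2$, $i<j$, so that
$V^\top e=0$. Let $\mathcal O=\{VO:O^\top O=I_k\}$, and let $Q$ be the orthogonal
projection onto the complement of the range of $[V,e]$. We claim that there are
$\mu\in(0,1]$ and $\rho>0$ such that every $Z\in\R^{m\times k}$ with unit rows
and $\dist(Z,\mathcal O)\le\rho$ satisfies
\[
\norm{QZ}_F^2\ge2\mu\dist(Z,\mathcal O)^2.
\]
Otherwise, take a sequence of counterexamples with $\mu,\rho\to0$. Rotate each so
that its nearest point in $\mathcal O$ is $V$, and pass to a limit $D$ of
$(Z-V)/\norm{Z-V}_F$. Then $QD=0$, so $D=VT+ez^\top$ for some $T$ and $z$. Each
row of $D$ is orthogonal to the corresponding row $v$ of $V$, so
$v^\top Tv+z^\top v=0$. Our choice of rows forces $z=0$ and $T^\top=-T$. Thus $D$
is both tangent and normal to $\mathcal O$ at $V$, contradicting $\norm{D}_F=1$.

Put $S=Q+\mu(I-ee^\top/m)$, so that $0\preceq S\preceq2I$ and $Se=0$. For $Z$ as
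in the claim, we have $\norm{Z^\top e}^2\le m\dist(Z,\mathcal O)^2$. Hence
\begin{equation}
\ip{S}{ZZ^\top}\ge\mu m+\mu\dist(Z,\mathcal O)^2,\qquad
\ip{S}{VV^\top}=\mu m.
\label{eq:cut}
\end{equation}

Take $n=2m$ and $\lambda=1$. Observe the diagonal of the left $m\times m$ block
and all of the right block. For small $\varepsilon>0$, set
\[
Y^*=\big[\sqrt{1-2\varepsilon^2}\,I,\ \ \varepsilon(2I-S)^{1/2}\big],\qquad
X^*=\varepsilon\,ee^\top Y^*,\qquad A=X^*+Y^*.
\]
Since $Y^*(Y^*)^\top=I-\varepsilon^2S$, the matrix $X^*$ is a rank-one solution
with $\kappa=1+\varepsilon m\le2$. Expanding as in \eqref{eq:gap} gives
\[
2(\tilde F(W,H)-F^*)=\norm{\PO(WH^\top-X^*)}_F^2+\norm{H-(Y^*)^\top W}_F^2
+\varepsilon^2\ip{S}{WW^\top}.
\]
Make the invertible substitution $W=\sqrt\varepsilon Z$ and
$H=\sqrt\varepsilon\,((Y^*)^\top Z+\varepsilon M)$. Uniformly on the compact set
where $\dist(Z,\mathcal O)\le\rho$ and $\norm{M}_F\le1$,
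\[
\frac{2(\tilde F-F^*)}{\varepsilon^3}=\norm{M}_F^2+\ip{S}{ZZ^\top}
+\frac1\varepsilon\big\|\diag(ZZ^\top)-e+O(\varepsilon)\big\|^2+O(\varepsilon).
\]
At $(Z,M)=(V,0)$ this tends to $\mu m$. So every limit point of minimizers over
the compact set has unit rows and satisfies
$\norm{M}_F^2+\ip{S}{ZZ^\top}\le\mu m$. By \eqref{eq:cut}, it lies in
$\mathcal O\times\{0\}$, and the minimum values tend to $\mu m>0$. For small
$\varepsilon$, the minimizer is therefore interior and has $\tilde F>F^*$.
\end{proof}

\section{Applications}\label{sec:app}

In a panel with staggered adoption, the untreated outcomes of each unit are
observed up to its treatment date, so the pattern is monotone. The estimator of
Athey et al.\ \cite{ABDIK} adds unpenalized unit and time effects:
\begin{equation}
\min_{X,u,v}\quad\tfrac12\norm{\PO(X+ue^\top+ev^\top-A)}_F^2+\lambda\norm{X}_*.
\label{eq:fe}
\end{equation}
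Minimizing over $u$ and $v$ turns \eqref{eq:fe} into \eqref{eq:mc}, with $\PO$
replaced by the orthogonal projection $P$ onto
\[
\{Y:\ Y=\PO Y,\ Ye=0,\ Y^\top e=0\}.
\]

\begin{corollary}
Let $\Omega$ be monotone. The upper bounds and guarantees of
Theorems~\ref{thm:eb}, \ref{thm:rate}, \ref{thm:si}, and~\ref{thm:width} and of
Corollaries~\ref{cor:id} and~\ref{cor:finite} hold with $P$ in place of $\PO$,
with the same constants. Moreover, with or without fixed effects, if $X'$ is the
solution for data $A'$ and $\delta=\norm{\PO(A'-A)}_F$, then
\[
\norm{X'-X^*}_F\le2\delta\sqrt{\kappa+\delta^2/(2\lambda^2)}.
\]
\end{corollary}
\begin{proof}
The proofs of those results use only that $\PO$ is an orthogonal projection
satisfying the conclusion of Lemma~\ref{lem:nil}. Let $Y=PY$ and $PN=0$. Then
$N=N_0+ue^\top+ev^\top$ with $\PO N_0=0$. Since $Y$ has zero row and column sums,
$Y^\top NY^\top=Y^\top N_0Y^\top$. Therefore
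$(Y^\top N)^{n+1}=(Y^\top N_0)^nY^\top N=0$, as required.

For the last assertion, let $P$ denote either projection, let $F'$ be the
objective for $A'$, and put $E=P(X'-X^*)$. Applying \eqref{eq:gap} to $F'$ gives
\[
g(X')=F'(X')-F'(X^*)+\ip{P(A'-A)}{E}
\le-\tfrac12\norm{E}_F^2+\delta\norm{E}_F\le\tfrac12\delta^2.
\]
The bound now follows from \eqref{eq:qg}.
\end{proof}

\section{Conclusions}\label{sec:concl}

In this work, we showed that \eqref{eq:mc} has quadratic growth for all data
exactly when the observation pattern is monotone. On such patterns, the number
$\kappa=1+\norm{X^*}_2/\lambda$ controls the error bound and the rate of
BM-Global, and it determines the worst-case asymptotic factor of Soft-Impute.
Together with the rank, it also bounds the width beyond which \eqref{eq:mf} has
no spurious second-order stationary points. By
Proposition~\ref{prop:limits} this width must grow with $\kappa$, and by
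Theorem~\ref{thm:width} it grows at most linearly. Its exact order remains open.

\end{document}
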